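\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F_n}
\newcommand{\ii}{\mathrm i}
\newcommand{\bX}{\mathbf X}
\newcommand{\tG}{\widetilde G}
\newcommand{\convp}{\overset{\P}{\rightarrow}}
\newcommand{\convd}{\overset{d}{\rightarrow}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

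\title{The limit of accuracy of saddlepoint approximations\\ for the sign-flipping test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saddlepoint approximations replace a discrete resampling distribution by a smooth one. We determine how much accuracy this replacement must cost for the sign-flipping test with $n$ continuously distributed observations. Under the null hypothesis and local alternatives, the exact $p$-value minus the contour integral behind the Lugannani--Rice formula is asymptotically $\pi^{-1}(2/\pi)^n$ times a standard Cauchy variable. This holds for every symmetric error density of bounded variation and finite variance. The Cauchy law persists under moderate and fixed alternatives, where its scale comes from a second saddlepoint equation, with an elliptic integral in place of the moment generating function. We also prove that no approximation analytic in the data does better, even in the constant. As an application, a quadrature of nearly quadratic cost asymptotically recovers $65.1\%$ of the digits of the exact $p$-value under the null, and at least half under fixed alternatives.
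\end{abstract}

\section{Introduction}

\subsection{Smooth approximations to a discrete resampling distribution}

The sign-flipping test \citep{Fisher1935} compares the sum of observations $X_{1n},\dots,X_{nn}$ with the $2^n$ sums obtained by changing their signs. Its $p$-value is
\begin{equation}\label{eq:p}
p_n\equiv 2^{-n}\,\#\Big\{e\in\{-1,1\}^n:\ \sum_{i=1}^n e_iX_{in}\ge\sum_{i=1}^n X_{in}\Big\}.
\end{equation}
Enumeration is impractical, and Monte Carlo is slow when $p_n$ is small. Since \citet{Daniels1955}, a standard remedy has been the \textit{saddlepoint approximation} (SPA), now usually in the form given by \citet{LR1980}. \citet{Niu2024} proved that this formula has relative error $o_\P(1)$ under moment conditions, provided the signal tends to zero. They observed that much earlier work had simply treated the resampling distribution as ``close enough'' to continuous, and they gave an argument that avoids this premise.

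We ask how close to continuous the distribution actually is. An SPA makes two errors. It discards the high frequencies in an inversion integral, and then it expands the remaining integral around the saddlepoint. The second error can be removed by numerical integration. The first reflects discreteness, and it raises three questions. \textbf{First,} how large is it? The atoms have mass $2^{-n}$, and a Poisson model for their positions would suggest roughly $2^{-n/2}$. \textbf{Second,} how does it behave far in the tail, where SPAs are most needed? \textbf{Third,} could a better smooth formula reduce it?

\subsection{Our contributions}

\textbf{We answer these questions by finding the limit distribution of the discreteness error.} Let $\bar p_n$ be the inversion integral truncated at a frequency that grows to infinity subexponentially. Under the null hypothesis and $n^{-1/2}$-local alternatives, we prove that
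\begin{equation}\label{eq:headline}
\pi\left(\frac{\pi}{2}\right)^n(p_n-\bar p_n)\convd\mathcal C,
\end{equation}
where $\mathcal C$ is a standard Cauchy variable (Corollary~\ref{cor:null}). Neither the scale nor the limit depends on the error density. \textbf{The Cauchy law extends to fixed alternatives,} under which $p_n$ is exponentially small, with an explicit data-dependent scale (Theorem~\ref{thm:main}). The same theorem locates the frequencies responsible for the error. Under the null, they are of exponential order $(\pi/e)^n$.

Next, \textbf{we show that no analytic formula improves on $\bar p_n$.} The limiting error of any such formula is the Cauchy variable plus an independent term (Theorem~\ref{thm:optimal}). Finally, we deduce the exact exponential rate of the relative error, and with it the fraction of the digits of $p_n$ that $\bar p_n$ supplies (Corollary~\ref{cor:digits}).

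\subsection{Related work}

Expansions for resampling distributions have been justified under conditions on the spacing of the data \citep{Albers1976,Robinson1982,Booth1994,Song2018}. Without such conditions, \citet{NiuPlugin} give a finite-sample relative error bound for the Lugannani--Rice formula, typically of order $n^{-1/2}$. \citet{KS2012} show that random weights improve the Berry--Esseen rate to $n^{-1}$. These rates are all polynomial, and they do not reach the scale of \eqref{eq:headline}.

The closest results come from number theory and dynamics. \citet{Hall1975} and \citet{Katai1976} studied the logarithms, modulo one, of the $d$ divisors of a typical integer, and bounded their unnormalized discrepancy by $d^{\log_2(4/\pi)+o(1)}$. See \citet{EH1999} for an analogue for Gaussian integers. The constant in those upper bounds comes from the mean $2/\pi$ of $|\cos\theta|$, as ours does. The first-moment calculation behind them would also give an upper bound $(2/\pi+o(1))^n$ for the error in \eqref{eq:headline}. What we add is the exact scale, the limit law, the large deviation regime and the optimality theorem.

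Cauchy limits for discrepancies go back to \citet{Kesten1960}. We take from \citet{DF2020} the plan of obtaining such a limit from a Poisson process of exceptional frequencies. \citet{DFe2023} find a limit law for the Edgeworth error of i.i.d.\ sums with a fixed number of randomly placed atoms. Both papers use dynamics on spaces of lattices of fixed dimension. Here the dimension is $n$, and we need a different argument. At the finer scale of individual atoms, signed sums have Poisson statistics \citep{BCMN2009}.

\subsection{Overview of the paper}

Section~\ref{sec:results} states the limit law and the optimality theorem. Section~\ref{sec:application} applies them to the computation of $p_n$. Section~\ref{sec:proof} derives Theorem~\ref{thm:main} from a sequence of lemmas, and Section~\ref{sec:discussion} discusses limitations. The remaining proofs are in the appendices.

\section{The discreteness error of the SPA}\label{sec:results}

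\subsection{Assumptions on the data}

Let $X_{in}=\mu_n+\varepsilon_i$. The null hypothesis is $\mu_n=0$. We make two assumptions throughout.

\begin{assumption}[Errors]\label{as:errors}
The $\varepsilon_i$ are i.i.d.\ with finite variance. They have a symmetric density $f$ of bounded variation.
\end{assumption}

\begin{assumption}[Signal]\label{as:signal}
We have $0\le\mu_n\to\mu<\infty$, and $X_*\equiv\mu+\varepsilon_1$ is negative with positive probability.
\end{assumption}

We abbreviate $X_{in}$ to $X_i$, write $X$ for a generic observation, and set $\bX\equiv(X_1,\dots,X_n)$, $\F\equiv\sigma(\bX)$ and $w_n\equiv\frac1n\sum_iX_i$.

\subsection{The saddlepoint integral}

The average conditional cumulant generating function of the sign-flipped observations is $K_n(s)\equiv\frac1n\sum_i\log\cosh(sX_i)$. The function $\exp\{n(K_n(s)-sw_n)\}$ has the entire extension
\[
\Psi_n(z)\equiv\prod_{i=1}^ne^{-zX_i}\cosh(zX_i)=2^{-n}\sum_{e\in\{-1,1\}^n}\exp(zy_e),\qquad y_e\equiv\sum_{i=1}^n(e_i-1)X_i.
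\]
For $T>0$, define the \textit{saddlepoint integral}
\begin{equation}\label{eq:pbar}
\bar p_n(T)\equiv\frac1{2\pi\ii}\int_{-\ii T}^{\ii T}\Psi_n(z)\frac{dz}z
=\frac12-\frac1\pi\int_0^T\sin(nw_nu)\prod_{i=1}^n\cos(uX_i)\,\frac{du}u,
\end{equation}
where the path runs through the right half-plane. For $w_n>0$, the Lugannani--Rice formula arises by moving the path through the root of the saddlepoint equation $K_n'(s)=w_n$ and expanding the integrand there. We keep the integral unexpanded.

\subsection{A second saddlepoint equation}

Let $\av{\cdot}$ denote the average over an angle $\theta$ uniform on $\T\equiv\R/\pi\Z$. Define
\[
m(y)\equiv\av{|\cosh(y+\ii\theta)|},\qquad \ell(y)\equiv\log m(y),\qquad \rho(y,\theta)\equiv\frac{|\cosh(y+\ii\theta)|}{m(y)}.
\]
Since $|\cosh(y+\ii\theta)|^2=\sinh^2y+\cos^2\theta$, the function $m$ is a complete elliptic integral. Each $\rho(y,\cdot)$ is an even probability density with respect to the uniform law on $\T$. For $y\ne0$, let $I(y)\equiv\av{\rho\,(\partial_\theta\log\rho)^2}>0$ be its Fisher information for location.

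\begin{lemma}\label{lem:ell}
The function $\ell$ is even, strictly convex and continuously differentiable, with $\ell(0)=\log(2/\pi)$, $\ell'(\pm\infty)=\pm1$ and
\begin{equation}\label{eq:ellbounds}
|y|-\log2<\ell(y)\le\tfrac12\log\cosh(2y)-\tfrac12\log2.
\end{equation}
For $y\neq0$, it is smooth and $\ell''=I+1-(\ell')^2$. The functions $y\ell''(y)$, $y^2\ell''(y)$ and $y^3\ell'''(y)$ are bounded, and $I(y)\to\infty$ as $y\to0$.
\end{lemma}

In analogy with $K_n$, set $L_n(s)\equiv\frac1n\sum_i\ell(sX_i)$. We call $L_n'(s)=w_n$ the \textit{second saddlepoint equation}. Its population version is $\E[X_*\ell'(sX_*)]=\mu$. The left side increases strictly from $0$ to $\E|X_*|>\mu$ on $[0,\infty)$, so there is a unique root $s_*\geq0$, and $s_*=0$ exactly when $\mu=0$. For $\mu>0$, define
\[
v_1\equiv\E[X_*^2I(s_*X_*)],\qquad v\equiv\E[X_*^2\ell''(s_*X_*)],\qquad\kappa\equiv\sqrt{v_1/v}\in(0,1].
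\]
For $\mu=0$, set $v\equiv\infty$ and $\kappa\equiv1$. The scale of the error and the critical frequency exponent are
\begin{equation}\label{eq:sigma}
\sigma_n\equiv\frac\kappa\pi\exp\Big\{n\inf_{s\in\R}\big(L_n(s)-sw_n\big)\Big\},\qquad
H\equiv\E\av{\rho(s_*X_*,\theta)\log\rho(s_*X_*,\theta)}>0.
\end{equation}

\subsection{Statement of main results}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:errors} and~\ref{as:signal} hold, and let $T_n\to\infty$ be deterministic.
\begin{enumerate}
\item[(a)] If $\limsup_nn^{-1}\log T_n<H$, then $\{p_n-\bar p_n(T_n)\}/\sigma_n\convd\mathcal C$, where $\mathcal C$ has density $1/\{\pi(1+x^2)\}$.
\item[(b)] If $\liminf_nn^{-1}\log T_n>H$, then $\{p_n-\bar p_n(T_n)\}/\sigma_n\convp0$.
\end{enumerate}
\end{theorem}

Near the null hypothesis, all constants become universal.

\begin{corollary}\label{cor:null}
If $\mu=0$, then $H=\log(\pi/e)$. If also $\mu_n=O(n^{-1/2})$, then $\sigma_n=\pi^{-1}(2/\pi)^n(1+o_\P(1))$. In that case \eqref{eq:headline} holds with $\bar p_n=\bar p_n(T_n)$, for every $T_n$ as in Theorem~\ref{thm:main}(a).
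\end{corollary}

The next definition is meant to capture formulas built from the data by arithmetic, special functions and simple roots of analytic equations, as Edgeworth and saddlepoint formulas are.

\begin{definition}[Analytic approximation]\label{def:analytic}
A sequence of Borel functions $\tilde p_n:\R^n\to\R$ is \textit{analytic} if there are a constant $K$ and Borel sets $\mathcal G_n$ with $\P[\bX\in\mathcal G_n]\to1$ such that the following holds. For each $x\in\mathcal G_n$, some holomorphic function on $\{z\in\mathbb C^n:\|z-x\|_\infty<n^{-K}\}$ is bounded by $\exp(n^K)$ and agrees with $\tilde p_n$ at the real points of this set.
\end{definition}

The functions $\tilde p_n$ may depend on $f$ and $\mu_n$, and they need not be efficiently computable.

\begin{theorem}\label{thm:optimal}
Suppose Assumptions~\ref{as:errors} and~\ref{as:signal} hold and $\tilde p_n$ is analytic. Every subsequential limit in distribution of $\{p_n-\tilde p_n(\bX)\}/\sigma_n$ on $[-\infty,\infty]$ has the form $\mathcal C+\mathcal D$, with $\mathcal D$ independent of $\mathcal C$. In particular,
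\begin{equation}\label{eq:optimal}
\limsup_{n\to\infty}\P\big[|p_n-\tilde p_n(\bX)|\le x\sigma_n\big]\le\frac2\pi\arctan x\qquad\text{for all }x>0.
\end{equation}
The approximation $\bar p_n(n)$ is analytic and attains this bound.
\end{theorem}

\subsection{Remarks on Theorems~\ref{thm:main} and~\ref{thm:optimal}}

\begin{remark}[Origin of the Cauchy law]
Here is the heuristic under the null. At a high frequency $u$, the angles $uX_i$ are nearly uniform. The product $\prod_i|\cos(uX_i)|$ is then typically about $2^{-n}$, but rare narrow peaks raise its mean to $(2/\pi)^n$. A peak of area $A$ at frequency $u$ contributes about $\pm A/u$ to the error. This exceeds $y$ in size when $u<A/y$, so the expected number of such contributions is proportional to $(2/\pi)^n/y$. That is the tail of the L\'evy measure of a Cauchy law.
\end{remark}

\begin{remark}[Choice of truncation]
The cutoffs $T_n=\log n$ and $T_n=1.15^n$ give the same limit under the null, since $\pi/e=1.1557\ldots$. Thus the error in part (a) is not tied to a particular truncation. The frequencies that remove it are exponentially large.
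\end{remark}

\begin{remark}[Technical challenges]
Two steps need care. Peaks at rationally related frequencies, such as $u$, $u'$ and $u+u'$, are positively correlated by exponential factors. We show that these factors grow more slowly than $e^{Hn}$. Also, the integrand oscillates within a peak, and the resulting cancellation determines $\kappa$. We compute it by viewing the modulus of the integrand as the likelihood of an auxiliary estimation problem.
\end{remark}

\section{Application: Digits of the exact $p$-value}\label{sec:application}

The integer $N_n\equiv2^np_n$ counts the solutions of a knapsack inequality. Fast approximation schemes for this count exist for arbitrary data; see \citet{Chen2026} for a recent one. Their running time bounds are polynomial in the inverse of the relative error, so in polynomial time they guarantee $O(\log n)$ digits. For continuously distributed data, the saddlepoint integral gives a number of digits proportional to $n$. Define
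\[
\gamma_0\equiv\log2+\min_s\E[\log\cosh(sX_*)-sX_*],\qquad\gamma_1\equiv\log2+\min_s\E[\ell(sX_*)-sX_*].
\]

\begin{corollary}\label{cor:digits}
In the setting of Theorem~\ref{thm:main}(a), we have $0<\gamma_1\le\gamma_0/2$, $n^{-1}\log N_n\convp\gamma_0$ and
\[
\left|\frac{\bar p_n(T_n)}{p_n}-1\right|=\exp\{-(\gamma_0-\gamma_1)n+o_\P(n)\}=N_n^{-(1-\gamma_1/\gamma_0)+o_\P(1)}.
\]
If $\mu=0$, the relative error is $(2/\pi+o_\P(1))^n$, and $1-\gamma_1/\gamma_0=\log_2(\pi/2)=0.651\ldots$.
\end{corollary}

\begin{remark}[Cost of the quadrature]
Let $Y\equiv2\sum_i|X_i|$. Up to sign, the real integrand in \eqref{eq:pbar} is $2^{-n}\sum_e\int_0^{y_e}\cos(ux)\,dx$, so its $k$th derivative is at most $Y^{k+1}$ in absolute value. The $N$-point Gauss--Legendre rule has positive weights and is exact in degree $2N-1$. Its error on $[0,T]$ is therefore at most $2(YT)^{2N+1}/(2N)!$. For $N=\lceil3YT\rceil+n$ this is $O(4^{-n})$, while $\sigma_n\ge\kappa2^{-n}/\pi$ by \eqref{eq:ellbounds}. Given the nodes and weights, the choice $T_n=\log n$ thus requires $O_\P(n^2\log n)$ arithmetic and trigonometric operations on real numbers.
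\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We move the discarded part of the inversion integral to a vertical line near the second saddlepoint and cut it into blocks. We then show that the blocks behave as if they were conditionally independent, and we compute their mean size. The lemmas are proved in Appendix~\ref{app:lemmas}. Throughout, $n$ is large and $C$ denotes constants independent of $n$. Lipschitz conditions on $\R^n$ refer to the norm $\|\cdot\|_1$.

\subsection{Solving the second saddlepoint equation}

To keep the factors of the integrand independent, we use a deterministic line. Let $s_n\geq0$ solve $\E[X\ell'(s_nX)]=\mu_n$, and define
\[
M_n\equiv e^{n(L_n(s_n)-s_nw_n)},\qquad Z_n\equiv\sqrt n\,\big(L_n'(s_n)-w_n\big),\qquad W_n\equiv\kappa\, e^{-Z_n^2/(2v)}.
\]
Thus $0<W_n\le1$, and $W_n=1$ when $\mu=0$.

\begin{lemma}\label{lem:saddle}
We have $s_n\to s_*$, $Z_n=O_\P(1)$ and $\sigma_n=\pi^{-1}M_nW_n(1+o_\P(1))$. Both $Z_n$ and $\log M_n$ are $C$-Lipschitz functions of $\bX$.
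\end{lemma}

On this line, $\Psi_n(s_n+\ii u)=M_nG(u)$, where
\[
G(u)\equiv\prod_{i=1}^ng(s_nX_i,uX_i),\qquad g(y,\theta)\equiv\frac{e^y+e^{-y-2\ii\theta}}{2m(y)}.
\]
The function $g$ is Lipschitz on $\R\times\T$ and $|g|=\rho\le\pi/2$ (Lemma~\ref{lem:rho}).

\subsection{Reduction to a sum over blocks of frequencies}

In case (a), choose $a\in(0.9H,H)$ with $T_n\le e^{an}$ for large $n$, and set $U\equiv e^{an}$. In case (b), choose $a>H$ with $T_n\ge e^{an}$ for large $n$, and set $U\equiv T_n$. Let
\[
B\equiv n^3,\qquad u_j\equiv U+j(B+n),\qquad J\equiv\min\{j\ge0:u_j\ge5^n\},\qquad V\equiv u_J.
\]
The blocks $[u_j,u_j+B]$, $0\le j<J$, are separated by gaps of length $n$. Their weights $\omega_j\equiv B/u_j$ satisfy $\omega_j\le B/U$ and $\sum_j\omega_j\le Cn$. Define
\[
\xi_j\equiv\frac1{u_j}\int_0^B\Im G(u_j+b)\,db,\qquad R_n\equiv\sum_{0\le j<J}\xi_j.
\]
We will compare each block with an idealized one. Let $\theta_1,\dots,\theta_n$ be i.i.d.\ uniform on $\T$ and independent of the data, and set
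\[
\tG(b)\equiv\prod_{i=1}^ng(s_nX_i,\theta_i+bX_i),\qquad A_n\equiv\int_0^B\Im\tG(b)\,db.
\]
Then $\E[|\tG(b)|\mid\F]=1$, so $\E[|A_n|\mid\F]\le B$. The substitution $\theta_i\mapsto-\theta_i-BX_i$ turns $\tG(b)$ into the conjugate of $\tG(B-b)$. Hence $A_n$ is symmetric given $\F$.

\begin{lemma}\label{lem:reduction}
In both cases, $\pi\{p_n-\bar p_n(T_n)\}/M_n=R_n+o_\P(1)$. Moreover, $U^{1-q}\,\E|A_n|^q\to0$ for some $q$, with $q\in(0,1)$ in case (a) and $q\in(1,2)$ in case (b).
\end{lemma}

\subsection{Decoupling the blocks}

Let $Q\equiv e^{\sqrt n}$. Call $\nu\in\R^r$ \textit{nonresonant} if $|k\cdot\nu|\ge Q$ for all $k\in\Z^r$ with $0<\|k\|_\infty\le Q$. Nonresonant frequencies produce nearly independent angles. Give $\R\times\T^r$ the metric equal to the sum of the coordinate distances, truncated at $1$.

\begin{lemma}\label{lem:equi}
(i) If $u\to\infty$ with $n$, then $(X,uX)\convd(X_*,\theta)$ in $\R\times\T$, with $\theta$ uniform and independent of $X_*$.

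(ii) Fix $r$, and let $\nu\in\R^r$ be nonresonant. Then $(X,\nu_1X,\dots,\nu_rX)$ can be coupled with a vector $(X',\theta_1,\dots,\theta_r)$ at expected distance at most $CQ^{-1/(4r)}$. Here $X'$ has the law of $X$, the $\theta_l$ are uniform, and these $r+1$ variables are independent.
\end{lemma}

The next lemma limits the correlation that a resonant frequency can introduce.

\begin{lemma}\label{lem:resonance}
Fix $r$. Let $\nu_1,\dots,\nu_{r+1}\to\infty$ with $n$, with $|\nu_l-\nu_{l'}|\to\infty$ for $l\ne l'$. Suppose $|\sum_{l\le r}k_l\nu_l|\to\infty$ for every fixed nonzero $k\in\Z^r$. Then
\[
\limsup_{n\to\infty}\E\prod_{l=1}^{r+1}\rho(s_nX,\nu_lX)\le1+0.7H.
\]
\end{lemma}

Call a sequence $F_n=F_n(\bX)$ \textit{admissible} if $|F_n|\le1$ and the Lipschitz constant of $F_n$ grows at most polynomially in $n$. For a function $\eta:\R\to\mathbb C$, set
\[
\Lambda_n(\eta)\equiv\sum_{0\le j<J}\E[\eta(A_n/u_j)\mid\F].
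\]
Lemmas~\ref{lem:equi} and~\ref{lem:resonance} determine the factorial moments of the blocks.

\begin{lemma}\label{lem:decouple}
Let $F_n$ be admissible, and let $\eta$ be bounded and Lipschitz with $\eta(0)=0$. For each $k\ge1$,
\[
\E\Big[F_n\sum_{j_1,\dots,j_k\ \mathrm{distinct}}\ \prod_{l=1}^k\eta(\xi_{j_l})\Big]-\E\big[F_n\Lambda_n(\eta)^k\big]\to0.
\]
\end{lemma}

\subsection{The mean size of a block}

\begin{lemma}\label{lem:mean}
We have $B^{-1}\E[|A_n|\mid\F]=\frac2\pi W_n+o_\P(1)$.
\end{lemma}

Let $\eta$ be as in Lemma~\ref{lem:decouple}, and suppose its even part satisfies $|\eta_{\rm e}(y)|\le Cy^2$. By the symmetry of $A_n$, we have $\Lambda_n(\eta)=\Lambda_n(\eta_{\rm e})$. The sum $\sum_j\eta_{\rm e}(|A_n|/u_j)$ differs from $(B+n)^{-1}\int_U^V\eta_{\rm e}(|A_n|/u)\,du$ by at most $C|A_n|\sum_j(u_j^{-1}-u_{j+1}^{-1})\le C|A_n|/U$. Substituting $y=|A_n|/u$ gives
\begin{equation}\label{eq:Lambda}
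\Lambda_n(\eta)=\frac1{B+n}\,\E\Big[|A_n|\int_{|A_n|/V}^{|A_n|/U}\frac{\eta_{\rm e}(y)}{y^2}\,dy\ \Big|\ \F\Big]+O(B/U).
\end{equation}
In particular, $|\Lambda_n(\eta)|\le C$.

In case (a), we may extend the integral to $(0,\infty)$. Indeed, $|A_n|/V\le B(\pi/10)^n\to0$. The integral over $(|A_n|/U,\infty)$ is at most $C(U/|A_n|)^{1-q}$ in absolute value, so its contribution vanishes in $L^1$ by Lemma~\ref{lem:reduction}. Lemma~\ref{lem:mean} now gives
\begin{equation}\label{eq:intensity}
\Lambda_n(\eta)=W_n\int_\R\frac{\eta_{\rm e}(y)}{\pi y^2}\,dy+o_\P(1).
\end{equation}
In case (b), the integral in \eqref{eq:Lambda} is at most $C(|A_n|/U)^{q-1}$ in absolute value. By Lemma~\ref{lem:reduction}, \eqref{eq:intensity} then holds with $0$ in place of $W_n$.

\subsection{Summing the blocks}

Consider case (a). Fix $t\in\R$ and $\epsilon>0$, and let $\chi(y)\equiv\max\{-\epsilon,\min(\epsilon,y)\}$. Since $\chi$ is odd, $\Lambda_n(\chi)=0$. Lemma~\ref{lem:decouple} with $k=1,2$ and \eqref{eq:intensity} yield
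\begin{equation}\label{eq:small}
\E\Big[\Big(\sum_j\chi(\xi_j)\Big)^2\Big]=\E[\Lambda_n(\chi^2)]+o(1)\le\frac{4\epsilon}\pi+o(1).
\end{equation}
Next, let $\eta(y)\equiv e^{\ii t(y-\chi(y))}-1$ and $\eta_j\equiv\eta(\xi_j)$. For every $K\ge1$,
\[
\prod_j(1+\eta_j)=\sum_{k=0}^{K-1}\ \sum_{j_1<\dots<j_k}\eta_{j_1}\cdots\eta_{j_k}+\sum_{j_1<\dots<j_K}\eta_{j_1}\cdots\eta_{j_K}\prod_{j>j_K}(1+\eta_j).
\]
Because $|1+\eta_j|=1$, Lemma~\ref{lem:decouple} applied to $|\eta|$ bounds the $L^1$ norm of the last sum by $C^K/K!+o(1)$, with $C$ independent of $K$. Apply the lemma to the other terms, and let $n\to\infty$ and then $K\to\infty$. For admissible $F_n$, we obtain
\[
\E\Big[F_n\,e^{\ii t\sum_j(\xi_j-\chi(\xi_j))}\Big]-\E\Big[F_n\exp\Big\{W_n\int_\R\frac{\cos\{t(y-\chi(y))\}-1}{\pi y^2}\,dy\Big\}\Big]\to0.
\]
As $\epsilon\to0$, the integral tends to $-|t|$ by dominated convergence. Together with \eqref{eq:small}, this shows that
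\begin{equation}\label{eq:stable}
\E\big[F_ne^{\ii tR_n}\big]-\E\big[F_ne^{-|t|W_n}\big]\to0\qquad\text{for every admissible }F_n.
\end{equation}
Take $F_n=e^{\ii\lambda Z_n}$ with $\lambda\in\R$, which is admissible by Lemma~\ref{lem:saddle}. Along any subsequence with $Z_n\convd Z$, \eqref{eq:stable} gives $(Z_n,R_n)\convd(Z,\kappa e^{-Z^2/(2v)}\mathcal C)$, with $\mathcal C$ independent of $Z$. Since $Z_n$ is tight, $R_n/W_n\convd\mathcal C$. Lemmas~\ref{lem:saddle} and~\ref{lem:reduction} now give part (a).

In case (b), the derivation of \eqref{eq:stable} applies with $0$ in place of $W_n$ and gives $R_n\convp0$. Since $1/W_n=O_\P(1)$, part (b) follows. \qed

\section{Discussion}\label{sec:discussion}

For continuous data, the sign-flipping $p$-value is exponentially close to a smooth function of the observations, and the optimal distance has an explicit limit law. The polynomial errors of the usual formulas therefore come from the expansion around the saddlepoint, and not from discreteness.

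Several questions remain. First, we give no rate of convergence to the Cauchy law. We expect slow convergence near the null, because $I(y)$ diverges slowly as $y\to0$. Second, the data must be real-valued. Observations recorded on a grid make $\Psi_n$ periodic along vertical lines, which is a separate source of error. Third, we have treated only sign-flipping with i.i.d.\ errors. The bootstrap and permutation tests lack the product form of $\Psi_n$ with independent factors on which the proof relies. Fourth, Theorem~\ref{thm:optimal} restricts formulas and not algorithms. It does not say whether the remaining digits of $p_n$ can be found in polynomial time.

\begin{thebibliography}{99}

\bibitem[Albers et al.(1976)]{Albers1976} Albers, W., Bickel, P. J. and van Zwet, W. R. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. \textit{Ann. Statist.} 4, 108--156.

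\bibitem[Booth et al.(1994)]{Booth1994} Booth, J. G., Hall, P. and Wood, A. T. A. (1994). On the validity of Edgeworth and saddlepoint approximations. \textit{J. Multivariate Anal.} 51, 121--138.

\bibitem[Borgs et al.(2009)]{BCMN2009} Borgs, C., Chayes, J., Mertens, S. and Nair, C. (2009). Proof of the local REM conjecture for number partitioning. I: Constant energy scales. \textit{Random Structures Algorithms} 34, 217--240.

\bibitem[Chen et al.(2026)]{Chen2026} Chen, L., Ma, B., Mao, Y. and Zhang, G. (2026). Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067.

\bibitem[Daniels(1955)]{Daniels1955} Daniels, H. E. (1955). Discussion of the paper by G. E. P. Box and S. L. Andersen. \textit{J. Roy. Statist. Soc. Ser. B} 17, 27--28.

\bibitem[Dembo and Zeitouni(1998)]{DZ1998} Dembo, A. and Zeitouni, O. (1998). \textit{Large Deviations Techniques and Applications}, 2nd ed. Springer.

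\bibitem[Dolgopyat and Fayad(2020)]{DF2020} Dolgopyat, D. and Fayad, B. (2020). Deviations of ergodic sums for toral translations II. Boxes. \textit{Publ. Math. IH\'ES} 132. arXiv:1211.4323.

\bibitem[Dolgopyat and Fernando(2023)]{DFe2023} Dolgopyat, D. and Fernando, K. (2023). An error term in the central limit theorem for sums of discrete random variables. \textit{Int. Math. Res. Not.}

\bibitem[Dudley(2002)]{Dudley2002} Dudley, R. M. (2002). \textit{Real Analysis and Probability}. Cambridge University Press.

\bibitem[Erd\H{o}s and Hall(1999)]{EH1999} Erd\H{o}s, P. and Hall, R. R. (1999). On the angular distribution of Gaussian integers with fixed norm. \textit{Discrete Math.} 200, 87--94.

\bibitem[Fisher(1935)]{Fisher1935} Fisher, R. A. (1935). \textit{The Design of Experiments}. Oliver and Boyd.

\bibitem[Hall(1975)]{Hall1975} Hall, R. R. (1975). Sums of imaginary powers of the divisors of integers. \textit{J. London Math. Soc.} (2) 9, 571--580.

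\bibitem[K\'atai(1976)]{Katai1976} K\'atai, I. (1976). The distribution of divisors mod 1. \textit{Acta Math. Acad. Sci. Hungar.} 27, 149--152.

\bibitem[Kesten(1960)]{Kesten1960} Kesten, H. (1960). Uniform distribution mod 1. \textit{Ann. of Math.} 71, 445--471.

\bibitem[Klartag and Sodin(2012)]{KS2012} Klartag, B. and Sodin, S. (2012). Variations on the Berry--Esseen theorem. \textit{Theory Probab. Appl.} 56, 403--419.

\bibitem[Lugannani and Rice(1980)]{LR1980} Lugannani, R. and Rice, S. (1980). Saddle point approximation for the distribution of the sum of independent random variables. \textit{Adv. Appl. Probab.} 12, 475--490.

\bibitem[Niu et al.(2024a)]{Niu2024} Niu, Z., Ray Choudhury, J. and Katsevich, E. (2024a). The saddlepoint approximation for averages of conditionally independent random variables. arXiv:2407.08915.

\bibitem[Niu et al.(2024b)]{NiuPlugin} Niu, Z., Huang, Z., Ray Choudhury, J. and Katsevich, E. (2024b). Saddlepoint approximations for plug-in resampling. arXiv:2407.08911, revised version.

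\bibitem[Robinson(1982)]{Robinson1982} Robinson, J. (1982). Saddlepoint approximations for permutation tests and confidence intervals. \textit{J. Roy. Statist. Soc. Ser. B} 44, 91--101.

\bibitem[Song(2018)]{Song2018} Song, K. (2018). A uniform-in-$P$ Edgeworth expansion under weak Cram\'er conditions. arXiv:1806.01431.

\bibitem[Woodroofe(1972)]{Woodroofe1972} Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. \textit{Ann. Math. Statist.} 43, 113--122.

\end{thebibliography}

\appendix

\section{Properties of $\ell$, $\rho$ and $g$}

\subsection{Proof of Lemma~\ref{lem:ell}}

Write $\tau\equiv\tanh(y+\ii\theta)$. For $y\neq0$, we have $|\tau-\sgn y|\le2/(e^{2|y|}-1)$. With Cauchy's estimates, this gives
\begin{equation}\label{eq:tanh}
|\tau-\sgn y|\le|y|^{-1},\qquad|\partial_y\tau|\le Cy^{-2},\qquad|\partial_y^2\tau|\le C|y|^{-3}.
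\end{equation}
The function $\phi\equiv\log|\cosh(y+\ii\theta)|$ is harmonic for $y\ne0$, with $\phi_y=\Re\tau$ and $\phi_\theta=-\Im\tau$. Differentiating $\ell=\log\av{e^\phi}$ gives
\[
\ell'=\av{\rho\phi_y},\qquad\ell''=\av{\rho\phi_{yy}}+\av{\rho(\phi_y-\ell')^2},
\]
\[
\ell'''=\av{\rho\phi_{yyy}}+3\av{\rho\phi_{yy}(\phi_y-\ell')}+\av{\rho(\phi_y-\ell')^3}.
\]
By \eqref{eq:tanh}, $|\ell'-\sgn y|\le1/|y|$, and $y^2\ell''$ and $y^3\ell'''$ are bounded.

Integration by parts gives $\av{\rho\phi_{yy}}=-\av{\rho\phi_{\theta\theta}}=\av{\rho\phi_\theta^2}=I$. Since $\phi_{yy}=\Re(1-\tau^2)=1-\phi_y^2+\phi_\theta^2$, it follows that $\av{\rho\phi_y^2}=1$. Replacing $\theta$ by $-\theta$ conjugates $\tau$, so
\begin{equation}\label{eq:moments}
\av{\rho\tau}=\ell',\qquad\av{\rho(\Re\tau)^2}=1,\qquad\av{\rho(\Im\tau)^2}=\av{\rho(1-\tau^2)}=I.
\end{equation}
Hence $\ell''=I+1-(\ell')^2\ge I>0$. Also $m\ge2/\pi$ and $|\cosh(y+\ii\theta)|\ge|y|$, so $I\le\av{\rho|1-\tau^2|}\le\pi/(2|y|)$. This bounds $y\ell''$ for $|y|\le1$, and the bound on $y^2\ell''$ covers $|y|\ge1$.

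As $y\to0$, the function $\rho\tau$ stays bounded and tends almost everywhere to $\frac{\ii\pi}2|\cos\theta|\tan\theta$, which has average zero. Thus $\ell$ is continuously differentiable, $\ell'(0)=0$, and the first identity in \eqref{eq:moments} also holds at $y=0$. Strict convexity follows. Fatou's lemma gives $I(y)\to\infty$, because $|\cos\theta|\tan^2\theta$ is not integrable.

Finally, $\av{\phi}=|y|-\log2$ by Jensen's formula, and $\av{e^{2\phi}}=\frac12\cosh(2y)$. Jensen's inequality gives both bounds in \eqref{eq:ellbounds}. \qed

\subsection{Fourier coefficients of $\rho$}

\begin{lemma}\label{lem:rho}
We have $|g|=\rho\le\pi/2$, and $g$ is Lipschitz on $\R\times\T$. Write $\rho(y,\theta)=\sum_{k\in\Z}c_k(y)e^{2\ii k\theta}$, so that $c_0=1$ and $c_{-k}=c_k$. Then
\[
0<c_1\le\frac13,\qquad|c_k|\le\frac{3c_1}{4k^2-1}\quad(k\neq0),\qquad c_1^2\le\av{\rho\log\rho}.
\]
\end{lemma}

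\begin{proof}
With $\lambda\equiv\sech^2y\in(0,1]$, we have $|\cosh(y+\ii\theta)|=\cosh y\sqrt{1-\lambda\sin^2\theta}$. Hence $m(y)\ge\frac2\pi\cosh y$ and $\rho\le\pi/2$. The coefficients $e^{\pm y}/(2m(y))$ of $g$ are bounded, and so are their derivatives, because $|\ell'|\le1$. Thus $g$ is Lipschitz.

Expand $\sqrt{1-x}=1-\sum_{j\ge1}b_jx^j$, where $b_j>0$. The coefficient of $e^{2\ii k\theta}$ in $\sin^{2j}\theta$ is $(-1)^k4^{-j}\binom{2j}{j+k}$. For $k\ge1$, therefore,
\[
c_k=\frac{(-1)^{k+1}}{\av{\sqrt{1-\lambda\sin^2\theta}}}\sum_{j\ge1}b_j\Big(\frac\lambda4\Big)^j\binom{2j}{j+k}.
\]
In particular, $c_1$ is positive and increasing in $\lambda$. The ratio $|c_k|/c_1$ is a weighted average over $j\geq 1$ of
\[
\binom{2j}{j+k}\Big/\binom{2j}{j+1}=\prod_{l=1}^{k-1}\frac{(j-l)_+}{j+l+1},
\]
which is nondecreasing in $j$. The derivative of this average in $\log\lambda$ is the covariance of $j$ with a nondecreasing function of $j$, so it is nonnegative. Both $c_1$ and $|c_k|/c_1$ are thus largest at $\lambda=1$. There $\rho=\frac\pi2|\cos\theta|$ and $|c_k|=1/(4k^2-1)$.

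For the last claim, note that $\av{e^{t\cos2\theta}}=\sum_j(t^2/4)^j/(j!)^2\le e^{t^2/4}$. The variational inequality for relative entropy gives $\av{\rho\log\rho}\ge tc_1-t^2/4$. Take $t=2c_1$.
\end{proof}

\section{Proofs of the lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:saddle}}

The functions $s\mapsto\E[X\ell'(sX)]-\mu_n$ are continuous and strictly increasing. They converge pointwise to the corresponding function for $X_*$, so $s_n$ exists and tends to $s_*$. The variable $Z_n=n^{-1/2}\sum_iX_i\{\ell'(s_nX_i)-1\}$ has mean zero and variance at most $4\E X^2$. The Lipschitz claims hold because $\ell'(y)$ and $y\ell''(y)$ are bounded.

Let $\Delta_n(x)\equiv n\{L_n(s_n+x/\sqrt n)-L_n(s_n)\}-\sqrt n\,xw_n$. This function is convex, with $\Delta_n(0)=0$ and $\Delta_n'(0)=Z_n$, and $\sigma_n=(\kappa/\pi)M_n\exp(\inf\Delta_n)$.

If $\mu>0$, then $L_n''(s_n)\convp v$ by the law of large numbers, and $L_n'''$ is bounded near $s_*$ by Lemma~\ref{lem:ell}. Hence $\Delta_n(x)=Z_nx+vx^2/2+o_\P(1)$ uniformly on compact sets. Convexity gives $\inf\Delta_n=-Z_n^2/(2v)+o_\P(1)$.

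If $\mu=0$, choose $c$ with $\P[|\varepsilon_1|<c]>0$. For all but at most one $x\in[-1,1]$,
\[
\Delta_n''(x)\ge k_n\equiv\inf_{0<|y|\le c(s_n+n^{-1/2})}I(y)\cdot\frac1n\sum_{i:\,|X_i|\le c}X_i^2,
\]
and $k_n\to\infty$ in probability. On the event $|Z_n|< k_n$, we have $0\ge\inf\Delta_n\ge-Z_n^2/(2k_n)$. Thus $\inf\Delta_n\convp0$. \qed

\subsection{Proof of Lemma~\ref{lem:reduction}}

We use Lemma~\ref{lem:equi}, whose proof does not depend on this one.

\paragraph{Truncation at $V$.} Closing the contour with two horizontal rays gives, for $s\ge0$ and $y\ne0$,
\[
\Big|\frac1{2\pi\ii}\int_{s-\ii V}^{s+\ii V}e^{zy}\frac{dz}z-\mathbf 1(y>0)\Big|\le\frac{e^{sy}}{\pi V|y|},
\]
where the path passes to the right of the origin. For $y=0$, the normalized integral lies in $[0,1/2]$. Each $y_e$ with $e\neq(1,\dots,1)$ has a density bounded by $\sup f<\infty$. With probability $1-O((2/3)^n)$, all of these satisfy $|y_e|\ge3^{-n}$. On that event, since $\Psi_n(s_n)\le(\pi/2)^nM_n$,
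\[
\Big|p_n-\frac1{2\pi\ii}\int_{s_n-\ii V}^{s_n+\ii V}\Psi_n(z)\frac{dz}z\Big|\le2^{-n}+\Big(\frac{3\pi}{10}\Big)^nM_n.
\]
Let $M_n^-\equiv2^{-n}\exp\{s_n\sum_i(|X_i|-X_i)\}\ge2^{-n}$. By \eqref{eq:ellbounds} and the law of large numbers,
\begin{equation}\label{eq:gap}
n^{-1}\log(M_n/M_n^-)\convp\E\big[\ell(s_*X_*)-|s_*X_*|+\log2\big]>0.
\end{equation}
The truncation error is therefore $o_\P(M_n)$.

\paragraph{The horizontal segments.} For $0\le s\le s_n$ and any $\epsilon>0$,
\[
\frac1n\log\frac{|\Psi_n(s\pm\ii T_n)|}{M_n^-}\le\frac1n\sum_{i=1}^n\log\big(\epsilon+|1+e^{-2s|X_i|+2\ii T_nX_i}|\big).
\]
By Lemma~\ref{lem:equi}(i) and the law of large numbers, the right side converges in probability for each fixed $s\geq0$. The convergence is uniform on $[0,s_*+1]$, because the Lipschitz constant in $s$ is $O_\P(1)$. The limit is at most $\sup_{0\le x\le1}\av{\log(\epsilon+|1+xe^{2\ii\theta}|)}$. This tends to zero with $\epsilon$, by Jensen's formula and Dini's theorem. By \eqref{eq:gap}, the segments from $\pm\ii T_n$ to $s_n\pm\ii T_n$ contribute $o_\P(M_n)$. Cauchy's theorem now gives
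\begin{equation}\label{eq:highfreq}
\frac{\pi\{p_n-\bar p_n(T_n)\}}{M_n}=\Re\int_{T_n}^V\frac{G(u)}{s_n+\ii u}\,du+o_\P(1).
\end{equation}

\paragraph{Fractional moments.} Let $\varphi(q)\equiv\E\av{\rho(s_*X_*,\theta)^q}$, so that $\varphi(1)=1$ and $\varphi'(1)=H$. We can choose $q$ near $1$ with
\begin{equation}\label{eq:q}
e^{a(1-q)}\varphi(q)<1,
\end{equation}
where $q<1$ in case (a) and $q>1$ in case (b). In case (b), Jensen's inequality gives $\E|A_n|^q\le B^q(\varphi(q)+o(1))^n$, which proves the moment claim.

In case (a), use the bound
\[
\sup_{0\le b\le1/n}|G(u+b)|\le\prod_{i=1}^n\big\{\rho(s_nX_i,uX_i)+C\min(1,|X_i|/n)\big\}.
\]
By Lemma~\ref{lem:equi}(i), the $q$th moment of the right side is at most $(\varphi(q)+o(1))^n$, uniformly in $u\ge T_n-1$. The same bound holds for $\tG$ on any interval of length $1/n$. Since $x\mapsto x^q$ is subadditive, $\E|A_n|^q\le nB(\varphi(q)+o(1))^n$, and \eqref{eq:q} proves the moment claim. Covering $[T_n,U]$ by intervals $[j/n,(j+1)/n]$ gives in the same way
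\[
\E\Big[\Big(\int_{T_n}^U\frac{|G(u)|}u\,du\Big)^q\Big]\le\sum_{1\le j\le nU}j^{-q}(\varphi(q)+o(1))^n\le C(nU)^{1-q}(\varphi(q)+o(1))^n\to0.
\]
In both cases, we may thus replace the lower limit in \eqref{eq:highfreq} by $U$.

\paragraph{Passing to blocks.} Lemma~\ref{lem:equi}(ii) with $r=1$ gives $\E|G(u)|=1+o(1)$, uniformly in $u\ge U$. Removing the gaps between blocks therefore costs at most $C\sum_jn/u_j\le Cn^2/B\to0$ in $L^1$. Replacing $(s_n+\ii u)^{-1}$ by $(\ii u_j)^{-1}$ on block $j$ costs at most $C\sum_j\omega_j^2\to0$. What remains is $R_n$. \qed

\subsection{Proof of Lemma~\ref{lem:equi}}

If $F:\R\to\mathbb C$ is bounded by $1$ and $1$-Lipschitz, the total variation of $F(x)f(x-\mu_n)$ exceeds that of $f$ by at most $1$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\big|\E[F(X)e^{\ii tX}]\big|\le C/|t|.
\end{equation}
In particular, $\E e^{\ii(t+2ku)X}\to0$ for fixed $t\in\R$ and nonzero $k\in\Z$. This proves (i).

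For (ii), the Kantorovich--Rubinstein theorem \citep[Theorem 11.8.2]{Dudley2002} identifies the smallest expected distance over couplings with the largest difference in expectations of $1$-Lipschitz functions. Let $F$ be such a function on $\R\times\T^r$. Since the metric is bounded by $1$, we may assume $|F|\le1$. Let $D\equiv\lfloor Q^{1/(2r)}\rfloor$. The Fej\'er mean of $F$ in the angular variables has the form $\sum_{\|k\|_\infty\le D}F_k(x)e^{2\ii k\cdot\theta}$ and is uniformly within $CD^{-1/2}$ of $F$. Each $F_k$ is bounded by $1$ and $1$-Lipschitz, and $F_0$ is the angular average of $F$. By \eqref{eq:ibp} and nonresonance, the two expectations of $F$ differ by at most $C(D^{-1/2}+D^r/Q)\le CQ^{-1/(4r)}$. \qed

\subsection{Proof of Lemma~\ref{lem:resonance}}

Pass to a subsequence attaining the upper limit. By a diagonal argument, assume that for each $k\in\Z^{r+1}$ the sequence $|k\cdot\nu|$ is either bounded or tends to infinity. The vectors of the first kind form a subgroup $\mathcal L$. By hypothesis, the last coordinate is injective on $\mathcal L$, so $\mathcal L$ is trivial or infinite cyclic. Expand
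\[
\E\prod_l\rho(s_nX,\nu_lX)=\sum_{k\in\Z^{r+1}}\E\Big[e^{2\ii(k\cdot\nu)X}\prod_lc_{k_l}(s_nX)\Big].
\]
By Lemma~\ref{lem:rho}, the series is dominated uniformly in $n$, and the $c_k$ are bounded and Lipschitz. Terms with $k\notin\mathcal L$ vanish in the limit by \eqref{eq:ibp}. The term $k=0$ equals $1$.

Suppose $\mathcal L$ has a generator $k^*\neq0$. It has at least two nonzero coordinates, since each $\nu_l\to\infty$. If it has exactly two, one has absolute value at least $2$, since $|\nu_l\pm\nu_{l'}|\to\infty$. Write $a_j\equiv1/(4j^2-1)$ for $j\ne0$, so that $\sum_{j\neq0}a_j=1$ and $|c_j|\le3c_1a_j\le a_j$. Then
\[
\sum_{j\ne0}\prod_l|c_{jk_l^*}|\le9c_1^2\max\Big\{\sum_{j\ne0}a_ja_{2j},\ \sum_{j\ne0}a_j^3\Big\}\le9c_1^2\max\Big\{\frac1{15},\ \frac2{27}+\frac1{675}\Big\}\le0.7c_1^2.
\]
Finally, $\E[c_1(s_nX)^2]\to\E[c_1(s_*X_*)^2]\le H$ by Lemma~\ref{lem:rho}. \qed

\subsection{Proof of Lemma~\ref{lem:decouple}}

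By scaling, assume that $\eta$ is bounded by $1$ and $1$-Lipschitz. Call a tuple of indices $(j_1,\dots,j_r)$ nonresonant if $(u_{j_1},\dots,u_{j_r})$ is. A single index is nonresonant, and a tuple with a repeated index is resonant. If adding $j$ to a nonresonant $r$-tuple makes it resonant, then $u_j$ lies in one of at most $(2Q+1)^{r+1}$ intervals of length $2Q$. There are thus only $e^{O(\sqrt n)}$ such $j$.

\paragraph{Resonant tuples.} Reorder a resonant $k$-tuple so that $(j_1,\dots,j_r)$ is a maximal nonresonant subtuple, where $1\le r<k$. Given this subtuple, there are $e^{O(\sqrt n)}$ choices for the remaining indices. Hence, with this ordering,
\begin{equation}\label{eq:count}
\sum_{\text{resonant }k\text{-tuples}}\ \prod_{l=1}^{r+1}\omega_{j_l}\le(Cn)^ke^{O(\sqrt n)}\frac BU\le e^{-0.9Hn+O(\sqrt n)}.
\end{equation}
Since $|\E[\eta(A_n/u_j)\mid\F]|\le\min(1,\omega_j)$, resonant tuples contribute $o(1)$ to $\Lambda_n(\eta)^k$.

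Now suppose the indices are distinct, and take $\nu_l$ in block $j_l$ for $l\le r+1$. Every sequence of such choices satisfies the hypotheses of Lemma~\ref{lem:resonance}, because blocks are separated by at least $n$ and $B=o(Q)$. Thus $\E\prod_{l\le r+1}|G(\nu_l)|\le e^{0.8Hn}$ for large $n$, uniformly over the choices. It follows that
\[
\E\prod_{l=1}^k|\eta(\xi_{j_l})|\le\E\prod_{l=1}^{r+1}|\xi_{j_l}|\le e^{0.8Hn}\prod_{l=1}^{r+1}\omega_{j_l}.
\]
By \eqref{eq:count}, these terms also sum to $o(1)$.

\paragraph{Nonresonant tuples.} Fix a nonresonant $k$-tuple, and apply Lemma~\ref{lem:equi}(ii) independently for each $i$. This gives vectors $(X_i',\theta_{i1},\dots,\theta_{ik})$ at distances $d_i\le1$, with $\E d_i\le CQ^{-1/(4k)}$. Let $\xi_l'$ be $A_n/u_{j_l}$ computed from $(X_i',\theta_{il})_{i\le n}$. The $\xi_l'$ are independent given $\bX'$, so $\E[F_n(\bX')\prod_l\eta(\xi_l')]$ is the term of $\E[F_n\Lambda_n(\eta)^k]$ belonging to this tuple.

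Set $\delta_i\equiv n^Kd_i$ with $K$ large and fixed. Then $|F_n(\bX)-F_n(\bX')|\le\sum_i\delta_i\le\prod_i(1+\delta_i)-1$, and
\[
\big|g(s_nX_i,(u_{j_l}+b)X_i)-g(s_nX_i',\theta_{il}+bX_i')\big|\le\delta_i\qquad(0\le b\le B).
\]
If $|z_i'|\le x_i$ and $|z_i-z_i'|\le y_i$, then $|\prod z_i-\prod z_i'|\le\prod(x_i+y_i)-\prod x_i$. Apply this first to the products over $i$, and then to the $k+1$ outer factors. With $\rho_{il}\equiv\rho(s_nX_i',\theta_{il}+b_lX_i')$, we get
\begin{multline*}
\Big|F_n(\bX)\prod_l\eta(\xi_{j_l})-F_n(\bX')\prod_l\eta(\xi_l')\Big|\\
\le\frac1{u_{j_1}\cdots u_{j_k}}\int_{[0,B]^k}\Big[\prod_i\Big\{(1+\delta_i)\prod_l(\rho_{il}+\delta_i)\Big\}-\prod_i\prod_l\rho_{il}\Big]db_1\cdots db_k.
\end{multline*}
The factors are independent over $i$, and $\E\prod_l\rho_{il}=1$. The expectation of the right side is therefore at most
\[
\Big\{\big(1+Cn^{K(k+1)}Q^{-1/(4k)}\big)^n-1\Big\}\prod_l\omega_{j_l}.
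\]
The first factor decays faster than any power of $n$, and the second sums to at most $(Cn)^k$. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

Define probability measures by $d\P_b\equiv|\tG(b)|\,d\P$. Under $\P_b$, the pairs $(X_i,\vartheta_i)$ with $\vartheta_i\equiv\theta_i+bX_i$ are i.i.d. The variable $X_i$ has its original law, and $\vartheta_i$ has conditional density $\rho(s_nX_i,\cdot)$. We regard $b$ as an unknown parameter and $(X_i,\theta_i)_{i\le n}$ as the observations.

Let $\bar\P$ be the joint law when $b$ is uniform on $[0,B]$. Under $\bar\P$, the parameter is independent of $\bX$, and its posterior density is proportional to $|\tG|$. With the phase $S\equiv\tG/|\tG|$, we have
\begin{equation}\label{eq:bayes}
B^{-1}\E[|A_n|\mid\F]=\bar\E[|\Im\Gamma|\mid\F],\qquad\Gamma\equiv\frac{\int_0^B\tG(b)\,db}{\int_0^B|\tG(b)|\,db},
\end{equation}
and $\Gamma$ is the posterior mean of $S$.

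\paragraph{Step 1: A consistent estimator.} Let $\tilde b$ maximize $\frac1n\sum_i\cos2(\theta_i+b'X_i)$ over $b'\in[0,B]\cap n^{-1}\Z$. Under $\P_b$, this criterion has mean $\E[c_1(s_nX)\cos\{2(b'-b)X\}]$. By Hoeffding's inequality and a union bound, it is within $n^{-1/4}$ of its mean on the whole grid, with probability tending to one uniformly in $b$.

The functions $c_1(s_nx)f(x-\mu_n)$ converge in $L^1$ to a nonzero, nonnegative function. By continuity and the Riemann--Lebesgue lemma,
\[
\liminf_n\inf_{|t|\ge\delta}\E[c_1(s_nX)(1-\cos2tX)]>0\qquad\text{for every }\delta>0.
\]
At the grid point nearest $b$, the mean of the criterion is $\E[c_1(s_nX)]-o(1)$. Therefore
\begin{equation}\label{eq:consistent}
\sup_{0\le b\le B}\P_b[|\tilde b-b|>\delta]\to0\qquad\text{for every }\delta>0.
\end{equation}

\paragraph{Step 2: The phase is uniform.} For an integer $k\neq0$, let $h_k(y)\equiv|\av{\rho\,(g/|g|)^k}|$. This function is continuous. It is strictly less than $1$, since $g/|g|$ is continuous and nonconstant in $\theta\in(-\pi/2,\pi/2)$. Hence
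\begin{equation}\label{eq:uniform}
\E\big|\E_b[S(b)^k\mid\F]\big|=\big(\E h_k(s_nX)\big)^n\to0,\qquad\text{because}\quad\lim_n\E h_k(s_nX)<1.
\end{equation}

\paragraph{Step 3: The case $\mu>0$.} Let $\tau_i\equiv\tanh(s_nX_i+\ii\vartheta_i)$. Since $s_n\to s_*>0$, the bounds \eqref{eq:tanh} show that the second and third derivatives of $t\mapsto\log g(s_nX_i,\vartheta_i+tX_i)$ are bounded by a constant on $\R$. Taylor's theorem gives
\[
\log\frac{\tG(b+x/\sqrt n)}{\tG(b)}=(\alpha_n+\ii\beta_n)x-\frac{x^2}{2n}\sum_iX_i^2(1-\tau_i^2)+O\Big(\frac{|x|^3}{\sqrt n}\Big),
\]
where
\[
\alpha_n\equiv-\frac1{\sqrt n}\sum_iX_i\Im\tau_i,\qquad\beta_n\equiv Z_n+\frac1{\sqrt n}\sum_iX_i\{\Re\tau_i-\ell'(s_nX_i)\}.
\]
By \eqref{eq:moments}, $\frac1n\sum_iX_i^2(1-\tau_i^2)\to v_1$ in $\bar\P$-probability.

Given $\F$, the variables $X_i\{\tau_i-\ell'(s_nX_i)\}$ are independent, centered and bounded by $2/s_n$. Their real and imaginary parts are uncorrelated, by parity in $\vartheta_i$. By \eqref{eq:moments} and Lindeberg's theorem, the conditional law of $(\alpha_n,\beta_n-Z_n)$ converges in probability to $N(0,v_1)\otimes N(0,v-v_1)$. The same bound shows that, for $k\ne0$ and fixed real $\lambda,\lambda'$,
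\[
\big|\E_b[S(b)^ke^{\ii\lambda\alpha_n+\ii\lambda'(\beta_n-Z_n)}\mid\F]\big|\le\prod_i\big\{h_k(s_nX_i)+C/\sqrt n\big\}.
\]
The right side tends to zero in $L^1$, as in \eqref{eq:uniform}. Given $\F$, the phase $S(b)$ is thus asymptotically uniform on the circle and independent of $(\alpha_n,\beta_n-Z_n)$.

Fix $\delta>0$ so small that the cubic remainder above is at most $v_1x^2/8$ for $|x|\le\delta\sqrt n$. With probability tending to one, $|\tG(b+x/\sqrt n)/\tG(b)|\le\exp(\alpha_nx-v_1x^2/4)$ on this range. Since $\alpha_n$ and $\beta_n$ are tight, evaluating the two Gaussian integrals gives
\begin{equation}\label{eq:laplace}
\frac{\int_{b-\delta}^{b+\delta}\tG}{\int_{b-\delta}^{b+\delta}|\tG|}=S(b)\exp\Big\{\frac{\ii\alpha_n\beta_n}{v_1}-\frac{\beta_n^2}{2v_1}\Big\}+o_{\bar\P}(1).
\end{equation}
Let $b'$ be a second, conditionally independent draw from the posterior. The expected posterior mass outside $[b-\delta,b+\delta]$ is $\bar\P[|b'-b|>\delta]\le2\bar\P[|\tilde b-b|>\delta/2]$, which vanishes by \eqref{eq:consistent}. This interval also lies in $[0,B]$ with probability tending to one. Hence $\Gamma$ differs from the left side of \eqref{eq:laplace} by $o_{\bar\P}(1)$.

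The main term in \eqref{eq:laplace} is a bounded continuous function of $(S(b),\alpha_n,\beta_n)$, and $Z_n$ is tight. Let $\mathcal N\sim N(0,v-v_1)$ be independent of the data. Then \eqref{eq:bayes} yields
\[
B^{-1}\E[|A_n|\mid\F]=\frac2\pi\,\E\big[e^{-(Z_n+\mathcal N)^2/(2v_1)}\mid Z_n\big]+o_\P(1)=\frac2\pi\sqrt{\frac{v_1}v}\,e^{-Z_n^2/(2v)}+o_\P(1).
\]

\paragraph{Step 4: The case $\mu=0$.} Here the phase varies on the scale $n^{-1/2}$, but $b$ can be estimated more precisely than that. The reason is that $\rho(0,\cdot)$ vanishes linearly and has infinite Fisher information, as in \citet{Woodroofe1972}.

We first control the phase. With $\tau=\tanh(y+\ii\theta)$, the definition of $g$ gives $g(y,\theta-x)=g(y,\theta)\{\frac{1+\tau}2+\frac{1-\tau}2e^{2\ii x}\}$. Since $\av{\rho\tau}=\ell'$,
\[
\Big\langle\overline{g(y,\theta-x)}\,\frac{g(y,\theta)}{|g(y,\theta)|}\Big\rangle=\frac{1+\ell'(y)}2+\frac{1-\ell'(y)}2\,e^{-2\ii x}.
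\]
It follows that $\E_b[\overline{S(b)}S(b+t)]=\E\exp(\ii t\sum_iY_i)$. Here the $Y_i$ are i.i.d., and given $X_i$, the variable $Y_i$ equals $-2X_i$ with probability $\{1-\ell'(s_nX_i)\}/2$ and is zero otherwise. The choice of $s_n$ makes $\E Y_i=0$. Therefore
\begin{equation}\label{eq:phase}
\E_b|S(b+t)-S(b)|^2=2\,\E\Big[1-\cos\Big(t\sum_iY_i\Big)\Big]\le4nt^2\,\E X^2.
\end{equation}

Next we improve $\tilde b$. Fix $\epsilon>0$. For $\lambda>0$, let $\psi(\theta)\equiv\sin\theta\cos\theta/(\lambda+\cos^2\theta)$. Integration by parts gives
\[
I_\lambda\equiv\av{\rho(0,\theta)\psi'(\theta)}=\Big\langle\rho(0,\theta)\frac{\sin^2\theta}{\lambda+\cos^2\theta}\Big\rangle\ge\av{\rho(0,\theta)\psi(\theta)^2},
\]
and $I_\lambda\to\infty$ as $\lambda\to0$. Choose $\lambda$ with $\mathcal I\equiv I_\lambda\E\varepsilon_1^2\ge16/\epsilon^3$. Define the estimating function $\Delta(b')\equiv\frac1n\sum_iX_i\psi(\theta_i+b'X_i)$.

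Under $\P_b$, the variable $\Delta(b)$ has mean zero, since $\psi$ is odd, and variance at most $(\mathcal I+o(1))/n$. Also $\Delta'(b)\to\mathcal I$ in probability, and
\[
\sup_{|t|\le2\delta}|\Delta'(b+t)-\Delta'(b)|\le\frac{C_\lambda}n\sum_iX_i^2\min(1,\delta|X_i|).
\]
For small fixed $\delta$, we thus have $\Delta'\ge\mathcal I/2$ on $[b-2\delta,b+2\delta]$ with probability tending to one. Let $b^\circ$ minimize $|\Delta|$ on $[\tilde b-\delta,\tilde b+\delta]$. By \eqref{eq:consistent}, with probability tending to one $|\Delta(b^\circ)|\le|\Delta(b)|$ and $|b^\circ-b|\le4|\Delta(b)|/\mathcal I$. Chebyshev's inequality gives $\P_b[|b^\circ-b|>\epsilon/\sqrt n]\le\epsilon+o(1)$, uniformly in $b$.

Let $\hat b$ be the multiple of $\epsilon/\sqrt n$ nearest to $b^\circ$. When $|b^\circ-b|\le\epsilon/\sqrt n$, it is one of at most five deterministic points within $2\epsilon/\sqrt n$ of $b$. By \eqref{eq:phase}, $\E_b|S(\hat b)-S(b)|\le C\epsilon+o(1)$, with $C$ independent of $\epsilon$. Since $\hat b$ is a function of the observations alone,
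\begin{align*}
\E|A_n|\ge\E[A_n\sgn\Im S(\hat b)]&=\int_0^B\E_b[\Im S(b)\,\sgn\Im S(\hat b)]\,db\\
&\ge\int_0^B\big\{\E_b|\Im S(b)|-2\,\E_b|S(\hat b)-S(b)|\big\}\,db.
\end{align*}
By \eqref{eq:uniform}, the variable $\E_b[|\Im S(b)|\mid\F]$, which does not depend on $b$, tends to $2/\pi$ in $L^1$. Letting $\epsilon\to0$ gives $\liminf_nB^{-1}\E|A_n|\ge2/\pi$. On the other hand, $B^{-1}\E[|A_n|\mid\F]\le\E_b[|\Im S(b)|\mid\F]$ by the triangle inequality. The difference between these two variables is nonnegative and has mean tending to zero. Hence $B^{-1}\E[|A_n|\mid\F]\convp2/\pi$. \qed

\section{Proof of Theorem~\ref{thm:optimal}}

By \eqref{eq:pbar}, $\bar p_n(n)$ is an entire function of the data. On the unit polydisc around $\bX$, it is bounded by $1+n^2(|w_n|+1)e^{2n^2}$. It is therefore analytic, and it attains \eqref{eq:optimal} by Theorem~\ref{thm:main}(a). The difference $D\equiv\bar p_n(n)-\tilde p_n$ is analytic as well, with a constant $K$ that we may take to be an integer at least $3$.

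\paragraph{Stability under small perturbations.} Let $\zeta$ be uniform on $[-1,1]^n$ and $t$ uniform on $[0,n^{-K}/4]$, independent of each other and of the data. Set $\delta\equiv n^{-3K-2}$. Given $\bX\in\mathcal G_n$ and $\zeta$, let $P$ be the Taylor polynomial of degree $d\equiv4n^K$ of $z\mapsto D(\bX+z\zeta)$ at $0$. By Cauchy's estimates, its error on $|z|\le n^{-K}/2$ is at most $e^{n^K}2^{-d}\le e^{-n^2}$.

Unless $P$ vanishes identically, $t$ is at distance at least $n^{-2K-1}$ from all zeros of $P$ with conditional probability at least $1-32/n$. Factoring $P$ then gives
\[
|P(t+\delta)-P(t)|\le\big\{(1+n^{-K-1})^d-1\big\}|P(t)|\le\frac Cn|P(t)|.
\]
This inequality is trivial if $P$ vanishes identically. Since $f$ has bounded variation, the laws of $(\bX+t\zeta,\zeta)$ and $(\bX,\zeta)$ are within $Cn^{1-K}$ in total variation. Thus, with probability tending to one,
\begin{equation}\label{eq:perturb}
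|D(\bX+\delta\zeta)-D(\bX)|\le\frac Cn|D(\bX)|+3e^{-n^2}.
\end{equation}

Regard $\sigma_n^\circ\equiv M_nW_n/\pi$ and $Y_n\equiv(Z_n,\arctan(D/\sigma_n^\circ))$ as functions of the data. By Lemma~\ref{lem:saddle}, $\sigma_n^\circ(\bX+\delta\zeta)/\sigma_n^\circ(\bX)\convp1$. Also $e^{-n^2}/\sigma_n^\circ\convp0$, because $M_n\ge2^{-n}$. With \eqref{eq:perturb}, this gives $Y_n(\bX+\delta\zeta)-Y_n(\bX)\convp0$.

\paragraph{Asymptotic independence.} For $\lambda\in\R^2$, let $F_n(x)\equiv\E\exp\{\ii\lambda\cdot Y_n(x+\delta\zeta)\}$. As an average of a function bounded by $1$ over a cube of side $2\delta$, it is $\delta^{-1}$-Lipschitz and hence admissible. We have just shown that $F_n(\bX)-e^{\ii\lambda\cdot Y_n(\bX)}\to0$ in $L^1$. Consequently \eqref{eq:stable} holds with $e^{\ii\lambda\cdot Y_n(\bX)}$ in place of $F_n$.

The sequence $Y_n$ is tight. Along any subsequence with $Y_n\convd Y$, we obtain $(Y_n,R_n/W_n)\convd(Y,\mathcal C)$ with independent components. By Lemma~\ref{lem:reduction},
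\[
\frac{p_n-\tilde p_n(\bX)}{\sigma_n^\circ}=\frac{R_n}{W_n}+\frac{D(\bX)}{\sigma_n^\circ}+o_\P(1)\convd\mathcal C+\mathcal D,
\]
where $\mathcal D\in[-\infty,\infty]$ is the tangent of the second coordinate of $Y$. Since $\sigma_n/\sigma_n^\circ\convp1$, this proves the first claim. The Cauchy density is symmetric and unimodal, so $\P[|\mathcal C+c|\le x]\le\frac2\pi\arctan x$ for every $c\in[-\infty,\infty]$. The portmanteau theorem gives \eqref{eq:optimal}. \qed

\section{Proofs of Corollaries~\ref{cor:null} and~\ref{cor:digits}}

\begin{proof}[Proof of Corollary~\ref{cor:null}]
If $\mu=0$, then $s_*=0$ and
\[
H=\log\frac\pi2+\int_0^{\pi/2}\cos\theta\,\log\cos\theta\,d\theta=\log\frac\pi2+\log2-1=\log\frac\pi e.
\]
If $\mu_n=O(n^{-1/2})$, then $\sqrt n(L_n'(0)-w_n)=-\sqrt n\,w_n=O_\P(1)$. The last paragraph of the proof of Lemma~\ref{lem:saddle} then applies with $0$ in place of $s_n$. It gives $n\inf_s(L_n(s)-sw_n)=n\log(2/\pi)+o_\P(1)$.
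\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:digits}]
By \eqref{eq:ellbounds},
\[
0<\ell(y)-y+\log2\le\tfrac12\{\log\cosh(2y)-2y+\log2\}.
\]
The minimum defining $\gamma_1$ is attained at $s_*$, so $0<\gamma_1\le\gamma_0/2$. Lemma~\ref{lem:saddle} and the law of large numbers give $n^{-1}\log\sigma_n\convp\gamma_1-\log2$. Since $\mathcal C$ has no atom at zero, Theorem~\ref{thm:main}(a) gives the same limit for $n^{-1}\log|p_n-\bar p_n(T_n)|$.

Almost surely, $w_n\to\mu$ and $K_n(s)\to\E\log\cosh(sX_*)$ for all $s$. This limit is finite and differentiable on $\R$. Given the errors, the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ1998} therefore yields a large deviation principle for the sign-flipped mean, with the Legendre transform of this limit as rate function. That function is nondecreasing on $[0,\infty)$, and it is continuous at $\mu$ because $\mu<\E|X_*|$. Hence $n^{-1}\log p_n\to\gamma_0-\log2$, and the displayed rates follow. For $\mu=0$, we have $\gamma_0=\log2$ and $\gamma_1=\log(4/\pi)$.
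\end{proof}

\end{document}
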